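# Optimal Compressive Sensing by White Random Convolution in an Arbitrary Basis

Claude

*Autonomous unpublished manuscript*

*Abstract*—An $n$-dimensional signal is convolved with Gaussian or Bernoulli white noise, and the output is read at $m$ fixed locations. The signal is $S$-sparse in an orthobasis whose coherence with the Fourier basis is $\mu$. We prove that $m\ge C\mu^2S\log(n/\delta)$ samples give stable $\ell_1$ recovery with probability $1-\delta$, for every basis, sampling set and prescribed sign pattern. A lower bound for Gaussian noise shows that the order $\mu^2S\log n$ is optimal when $\mu^2S\le n^{1-\varepsilon}$. For random supports and signs the coherence enters only additively: $C(S+\mu^2\log(n/\delta))\log(n/\delta)$ samples suffice. The dual vector is built from divergences of low-degree polynomials, and the construction applies to every isotropic matrix that depends linearly on the noise.

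## I. INTRODUCTION

A signal with few significant coefficients can be reconstructed from far fewer linear measurements than its length [2]. Write the signal as $x=\Psi\alpha\in\mathbb C^n$, where $\Psi=[\psi_1,\dots,\psi_n]$ is an orthobasis. With an $m\times n$ sensing matrix $\Phi$, the data satisfy

$$|y-A\alpha|\le\eta,\qquad A=\Phi\Psi, \tag{1.1}$$

where $\eta$ bounds the measurement error. The coefficients are estimated by

$$\hat\alpha\in\arg\min_\beta\|\beta\|_{\ell_1}\quad\text{s.t.}\quad|y-A\beta|\le\eta. \tag{1.2}$$

Here $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of an array, and $\|\cdot\|$ is the operator norm.

In radar and coded aperture imaging, $\Phi$ is a convolution followed by sampling at positions dictated by the hardware. Xiang, Li and Li [1] studied this system for a general basis and random signs. Their conditions on $m$ are of order $\mu^2S\log^{3/2}(n/\delta)$ for a Gaussian waveform and $\mu^2S\log^{5/2}(n/\delta)$ for a Bernoulli waveform. We lower both exponents to one, remove the randomness of the signs, and show that the resulting order cannot be improved in general.

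### 1.1 White random convolution

Let $h\in\mathbb R^n$ have independent entries, either all standard Gaussian or all uniform on $\{-1,1\}$ (Bernoulli). Fix $\Omega\subset\mathbb Z_n$ with $m$ elements, and let $R_\Omega$ be the restriction to $\Omega$. The sensing matrix is given by

$$\Phi x=m^{-1/2}R_\Omega(h*x), \tag{1.3}$$

with circular convolution. Let $F$ be the discrete Fourier matrix with entries of modulus one, and put

$$\mu_j=\max_k|(F\psi_j)_k|,\qquad\mu=\max_j\mu_j,\qquad\nu(T)=\max_k\sum_{i\in T}|(F\psi_i)_k|^2 .$$

Then $1\le\mu\le\sqrt n$, and $S\le\nu(T)\le\mu^2S$ for a set $T$ of size $S$.

### 1.2 General linear case

Let $h\in\mathbb R^N$ be Gaussian or Bernoulli, and let $M_1,\dots,M_n\in\mathbb C^{m\times N}$ be deterministic. We call $A=[a_1,\dots,a_n]$ a *linear ensemble* if

$$a_j=M_jh,\qquad\operatorname{tr}(M_i^*M_j)=\delta_{ij}. \tag{1.4}$$

The trace condition says that $\mathbb EA^*A=I$. Neither the rows nor the columns need be independent. For a support $T$, define

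$$\sigma^2=\max\Big\{\Big\|\sum_{i\in T}M_iM_i^*\Big\|,\ \Big\|\sum_{i\in T}M_i^*M_i\Big\|\Big\}. \tag{1.5}$$

The convolution system is the case $M_j=m^{-1/2}R_\Omega F^{-1}\operatorname{diag}(F\psi_j)F$. Each row of $\sqrt m\,M_j$ is a rearrangement of $\psi_j$ by a permutation that does not depend on $j$, so (1.4) holds. The diagonal form and $\|R_\Omega\|=1$ give

$$\|M_j\|^2\le\mu_j^2/m,\qquad\sigma^2\le\nu(T)/m. \tag{1.6}$$

### 1.3 Main results

Throughout, $0<\delta\le1/2$, and $C,c$ are positive absolute constants. A *sign sequence* on $T$ is a vector $z\in\mathbb C^T$ with $|z_i|=1$. We say that $\alpha$ *has signs $z$* if $\alpha_i=|\alpha_i|z_i$ for all $i\in T$.

The first result concerns prescribed signs.

**Theorem 1.1**: *In the system (1.3), let $h$ be Gaussian or Bernoulli. Fix $\Psi$, $\Omega$, a set $T$ of size $S\ge1$ and a sign sequence $z$ on $T$. Suppose that*

$$m\ge C\mu^2S\log(n/\delta).$$

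*Then the following holds with probability at least $1-\delta$. For every $\alpha\in\mathbb C^n$ with signs $z$ and all data obeying (1.1), every solution of (1.2) satisfies*

$$|\hat\alpha-\alpha|\le C\big(\|\alpha_{T^c}\|_{\ell_1}+\sqrt S\,\eta\big). \tag{1.7}$$

*In particular, recovery is exact if $\alpha$ is supported on $T$ and $\eta=0$.*

For random signs, which is the setting of [1], the product $\mu^2S$ can often be replaced by a much smaller quantity.

**Theorem 1.2**: *In the same system, fix $\Psi$, $\Omega$ and $T$, and draw $z$ uniformly from $\{-1,1\}^T$, independently of $h$. Suppose that*

$$m\ge C\big(\nu(T)+\mu^2\log(n/\delta)\big)\log(n/\delta).$$

*Then with probability at least $1-\delta$, every $\alpha$ supported on $T$ with signs $z$ is the unique solution of (1.2) with $\eta=0$. If $T$ is a uniformly random set of size $S$, independent of $h$, the same holds with $S$ in place of $\nu(T)$.*

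For instance, if $\mu^2=S=n^{1/3}$, a typical signal needs $O(n^{1/3}\log^2n)$ samples. The Gaussian condition of [1] asks for the order $n^{2/3}\log^{3/2}n$.

For the worst supports the product $\mu^2S$ is necessary, whatever the signs.

**Theorem 1.3**: *Let $q$ divide $m$, let $m$ divide $n$, and assume $n/m\ge6$. Let $h$ be Gaussian and let $\Omega$ consist of the multiples of $n/m$. There are a real orthobasis with $\mu^2=q$ and a set $\Gamma$ of $m/q$ indices with the following property. Every real $\alpha$ that has $S\ge1$ nonzero entries in $\Gamma$ satisfies*

$$\Pr\big(\alpha\text{ solves (1.2) with }\eta=0\big)\le6\sqrt{\frac{m}{\mu^2S\log(n/m-4)}} .$$

Success with probability $1/2$ therefore forces $m\ge\mu^2S\log(n/m-4)/144$. This matches Theorem 1.1, up to a constant depending on $\varepsilon$, when $\mu^2S\le n^{1-\varepsilon}$ and $\delta\ge1/n$.

Theorem 1.1 is a special case of a result for all linear ensembles.

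**Theorem 1.4**: *Let $A$ be a linear ensemble and let $\kappa_j\ge\|M_j\|$. Fix a set $T$ of size $S\ge1$ and a sign sequence $z$ on $T$. Suppose that*

$$\Big(\sum_{i\in T}\kappa_i^2\Big)\log(n/\delta)\le c. \tag{1.8}$$

*Then with probability at least $1-\delta$, every $\alpha$ supported on $T$ with signs $z$ is the unique minimizer of $\sum_j\kappa_j|\beta_j|$ subject to $A\beta=A\alpha$. If all $\kappa_j$ are equal, the full conclusion of Theorem 1.1 holds on the same event.*

For convolution, minimizing $\sum_j\mu_j|\beta_j|$ thus succeeds with $C\big(\sum_{i\in T}\mu_i^2\big)\log(n/\delta)$ samples, however coherent the inactive basis vectors are.

### 1.4 Related works

Random filters for compressive sensing go back to Tropp et al. [3]. For fixed sampling and $\Psi=I$, Rauhut [4] proved recovery with random signs from $O(S\log^3(n/\delta))$ samples. James and Rauhut [5] reached $O(S\log(n/\delta))$ for Bernoulli and Steinhaus waveforms. Exact recovery in the Bernoulli case of Theorem 1.1 with $\Psi=I$ is thus their result. What is new in Theorem 1.1 is the single logarithm for every basis.

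Krahmer, Mendelson and Rauhut [6] proved the restricted isometry property for $\Psi=I$ with $O(S\log^2S\log^2n)$ fixed samples. Their chaos bound also handles general bases at the price of a squared coherence, as in Eftekhari et al. [7]. This route gives a guarantee that is uniform over all sparse signals, which ours is not, but it costs several logarithms. To our knowledge, no earlier bound for a general basis has the order $\mu^2S\log(n/\delta)$, even with random signs. The results of Romberg [8] and of Mendelson, Rauhut and Ward [9] use additional randomness in the sampling. A cumulative coherence like $\nu(T)$ appears in [8], and weights matched to individual coherences appear in [10].

Our proof corrects a residual repeatedly, as in the Neumann series of [2] and the golfing scheme [11], [12]. Golfing uses fresh independent rows at each step, and these are not available here. We instead use at each step the discrete Skorokhod integral, or divergence (see [13] for the Gaussian calculus and [14] for the cube). The use of Markov's polynomial inequality to bound gradients on the cube follows Eskenazis and Ivanisvili [15]. Theorem 1.2 uses the usual least-squares dual vector with Hoeffding's inequality, as do [1], [4], [8]. No estimate of [1] is used below.

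## II. APPLICATIONS

### 2.1 Coded aperture

A random mask performs a two-dimensional convolution, and the detector pixels form the set $\Omega$. The derivation of (1.4) and (1.6) is valid on any finite abelian group, so Theorems 1.1 and 1.2 cover the periodic model of this system with any detector layout.

Since $\mu_j\le\|\psi_j\|_{\ell_1}$, the number $\mu_j^2$ is at most the number of pixels in the support of $\psi_j$. A block transform with blocks of $q$ pixels therefore needs $O(qS\log(n/\delta))$ detectors. The full Haar basis has $\mu^2=n$, which makes any bound in terms of $\mu$ vacuous. The weighted program still recovers a scene made of fine-scale wavelets, with a number of detectors proportional to the sum of their support sizes times $\log(n/\delta)$.

### 2.2 Radar

In the delay-Doppler model, the columns of $A$ are the $d^2$ time-frequency shifts of a pulse of length $d$, divided by $\sqrt d$. The shifts are unitary and mutually orthogonal for the trace. Hence $A$ is a linear ensemble with $\kappa_j^2=1/d$, and any fixed scene with $S\le cd/\log(d/\delta)$ targets is recovered with probability $1-\delta$. Pfander and Rauhut [16] obtained this order for Steinhaus pulses. Theorem 1.4 gives it for binary and Gaussian pulses. Complex Gaussian pulses are included by separating real and imaginary parts.

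Dorsch and Rauhut [17] consider MIMO radar with $N_T$ transmitters, $N_R$ receivers and $N_t$ time samples, so that $n=N_TN_RN_t^2$. The columns fall into $N_R$ mutually orthogonal angle classes. If each class contains at most $bS/N_R$ targets, they prove recovery for random phases when $N_RN_t\ge CbS\log^3(n/\delta)$, and they leave deterministic signs open.

Within one class, up to a common isometry, the normalized columns are

$$(N_TN_t)^{-1/2}\sum_{l=0}^{N_T-1}e^{2\pi\mathrm i\,al/(N_TN_R)}\,\Pi s_l .$$

Here $s_l$ are the independent pulses, $\Pi$ is a time-frequency shift, and $a\in\mathbb Z_{N_TN_R}$ runs over one residue class modulo $N_R$. This is a linear ensemble with $\kappa_j^2=1/N_t$. The noiseless problem splits over the classes. Applying Theorem 1.4 to each class with failure probability $\delta/N_R$ gives exact recovery for *every* prescribed sign pattern when $N_RN_t\ge CbS\log(n/\delta)$.

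## III. THEORY

In Sections 3.1 and 3.2, $h$ is Bernoulli and $A$ is a linear ensemble with $\kappa_j\ge\|M_j\|$. Let $A_T$ be the submatrix of columns in $T$, and set

$$G=A_T^*A_T,\qquad p=\lceil\log(4n/\delta)\rceil\le5\log(n/\delta),\qquad D=3p,\qquad\rho=\sigma\sqrt D .$$

Inner products are $\langle a,b\rangle=a^*b$.

### 3.1 Isometry verification on polynomials of low degree

We show that $A_T$ is nearly isometric in mean square on vectors that depend on $h$, provided that the dependence has low degree.

Every function $f$ from $\{-1,1\}^N$ to a finite-dimensional Hilbert space is a multilinear polynomial. Put $\|f\|_2=(\mathbb E|f|^2)^{1/2}$. Let $\tau_t$ flip the sign of $h_t$, and define

$$\partial_tf=\frac{f-\tau_tf}{2h_t},\qquad\partial_t^*f=h_tf-\partial_tf .$$

The operator $\partial_t$ deletes $h_t$ from a monomial containing it and annihilates the other monomials. Its adjoint $\partial_t^*$ inserts $h_t$ into a monomial not containing it and annihilates the others. Direct calculation gives

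$$\partial_s\partial_t^*=\partial_t^*\partial_s+\delta_{st}(1-2\partial_t^*\partial_t),\qquad\partial_t(\varphi f)=\varphi\,\partial_tf+(\tau_tf)\,\partial_t\varphi. \tag{3.1}$$

Write $\nabla f=(\partial_tf)_t$, and $\operatorname{div}f=\sum_t\partial_t^*f_t$ for $\mathbb C^N$-valued $f$. The operator $\sum_t\partial_t^*\partial_t$ multiplies a monomial by its degree. This fact and duality give

$$\|\nabla f\|_2\le\sqrt k\,\|f\|_2,\qquad\|\operatorname{div}f\|_2\le\sqrt{k+1}\,\|f\|_2\qquad(\deg f\le k). \tag{3.2}$$

We pass from mean squares to tail bounds through the multiplier norm

$$\|f\|_*=\sup\{\|\varphi f\|_2:\ \varphi\text{ scalar},\ \deg\varphi\le p,\ \|\varphi\|_2=1\}.$$

Summing over coordinates shows that $\mathbb E|\varphi|^2|f|^2\le\|f\|_*^2\|\varphi\|_2^2$ also for vector-valued $\varphi$ of degree at most $p$.

**Lemma 3.1**: *Let $\deg f\le k$, where $1\le k\le2p$.*

*(a) $\|\nabla f\|_*\le2\min(\sqrt D,k)\,\|f\|_*$.*

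*(b) If $f$ is $\mathbb C^N$-valued and $k\le2p-1$, then $\|\operatorname{div}f\|_*\le6k\sqrt D\,\|f\|_*$.*

*(c) $\mathbb E|f|^{2l}\le\|f\|_*^{2l}$ for integers $1\le l\le\lfloor p/k\rfloor+1$, and $\Pr(|f|>e^k\|f\|_*)\le e^{-2p}$.*

**Proof**

Fix a scalar $\varphi$ with $\deg\varphi\le p$ and $\|\varphi\|_2=1$.

(a) Since $\partial_t\varphi$ does not depend on $h_t$,

$$\|(\tau_tf)\partial_t\varphi\|_2=\|f\,\partial_t\varphi\|_2\le\|f\|_*\|\partial_t\varphi\|_2 .$$

By (3.1) and (3.2), $\|\varphi\nabla f\|_2\le(\sqrt{p+k}+\sqrt p)\|f\|_*\le2\sqrt D\|f\|_*$.

For the other bound, let $\epsilon_t$ be independent signs, independent of $h$, equal to $-1$ with probability $\lambda$. Consider

$$P(\lambda)=\mathbb E\,|\varphi(h)|^2|f(\epsilon h)-f(h)|^2,$$

where $\epsilon h$ is the coordinatewise product. The integrand has degree at most $2k$ in $\epsilon$, so $P$ is a polynomial of degree at most $2k$. Sign changes preserve $\|\cdot\|_*$, so $0\le P\le4\|f\|_*^2$ on $[0,1]$.

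Markov's inequality bounds the derivative of a polynomial of degree $l$ on $[0,1]$ by $2l^2$ times its maximum modulus. Applied to $P-2\|f\|_*^2$, it gives $P'(0)\le16k^2\|f\|_*^2$. The claim follows because

$$P'(0)=\sum_t\mathbb E|\varphi|^2|\tau_tf-f|^2=4\|\varphi\nabla f\|_2^2 .$$

(b) The product rule gives

$$\varphi\operatorname{div}f=\operatorname{div}(\varphi f)+\sum_t(\tau_tf_t)\,\partial_t\varphi .$$

The first term has norm at most $\sqrt D\|f\|_*$ by (3.2). As $\tau_tf_t=f_t-2h_t\partial_tf_t$, the second is pointwise at most $(|f|+2|\nabla f|)|\nabla\varphi|$. By (a), its norm is at most $(1+4k)\sqrt p\,\|f\|_*$. Finally, $2+4k\le6k$.

(c) Using the tensor power $f^{\otimes l}$ as test function gives $\mathbb E|f|^{2l+2}\le\|f\|_*^2\,\mathbb E|f|^{2l}$ whenever $lk\le p$. Induction proves the moment bound. With $l=\lfloor p/k\rfloor+1$, the tail probability is at most $e^{-2kl}\le e^{-2p}$. ∎

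Write $A_T=\sum_th_tB_t$, where $B_t$ has columns $M_ie_t$, $i\in T$. Then

$$\sum_tB_t^*B_t=I,\qquad\Big\|\sum_tB_tB_t^*\Big\|=\Big\|\sum_{i\in T}M_iM_i^*\Big\|\le\sigma^2 ,$$

and in particular $\|B_t\|\le\sigma$. For a $\mathbb C^T$-valued polynomial $w$, split

$$A_Tw=A^\uparrow w+A^\downarrow w,\qquad A^\uparrow w=\sum_tB_t\partial_t^*w,\qquad A^\downarrow w=\sum_tB_t\partial_tw .$$

The block row $[B_1,\dots,B_N]$ has norm at most $\sigma$, so pointwise

$$|A^\downarrow w|\le\sigma|\nabla w|. \tag{3.3}$$

**Lemma 3.2**: *If $\deg w\le D$ and $\deg u\le D-1$, then*

$$\|A_Tw\|_2\le(1+3\rho)\|w\|_2,\qquad\|A_T^*u\|_2\le(1+3\rho)\|u\|_2. \tag{3.4}$$

*If $\rho\le1/20$ and $\deg w\le D-2$, then*

$$\|(G-I)w\|_2\le3\rho\|w\|_2. \tag{3.5}$$

**Proof**

Let $v,w$ have degree at most $D$, with $\|v\|_2=\|w\|_2=1$. By (3.1),

$$\mathbb E\langle A^\uparrow v,A^\uparrow w\rangle-\mathbb E\langle v,w\rangle=\mathbb E\sum_{s,t}\langle B_s\partial_tv,B_t\partial_sw\rangle-2\,\mathbb E\sum_t\langle B_t\partial_tv,B_t\partial_tw\rangle .$$

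The double sum equals $\sum_{i,k\in T}\langle M_k\overline{\nabla w_i},M_i\overline{\nabla v_k}\rangle$. By Cauchy–Schwarz and $\|\sum_{i\in T}M_i^*M_i\|\le\sigma^2$, its modulus is at most $\sigma^2|\nabla v||\nabla w|$. The single sum obeys the same bound. So (3.2) gives

$$|\mathbb E\langle A^\uparrow v,A^\uparrow w\rangle-\mathbb E\langle v,w\rangle|\le3\rho^2 .$$

Thus $\|A^\uparrow w\|_2\le\sqrt{1+3\rho^2}$, while $\|A^\downarrow w\|_2\le\rho$ by (3.3). This proves the first bound in (3.4). The second follows by testing against $A_T^*u$, which has degree at most $D$.

If $\rho\le1/20$, the same estimates give

$$|\mathbb E\langle v,(G-I)w\rangle|\le3\rho^2+2\rho\sqrt{1+3\rho^2}+\rho^2\le3\rho .$$

When $\deg w\le D-2$, we may take $v$ proportional to $(G-I)w$. ∎

For a fixed matrix $Y\ne0$, apply (3.4) to the one-column ensemble $M_1=Y/|Y|$, keeping the same $p$. Together with Lemma 3.1(c), this gives the familiar inequality

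$$(\mathbb E|Yh|^{2p})^{1/2p}\le\|Yh\|_*\le|Y|+3\sqrt D\,\|Y\|. \tag{3.6}$$

For $j\notin T$, let $Z_j$ be the vertical stack of the matrices $M_j^*M_i$, $i\in T$. From (1.4) and (1.5),

$$|Z_j|\le\min(\sigma,\kappa_j\sqrt S),\qquad\|Z_j\|\le\kappa_j\sigma. \tag{3.7}$$

**Lemma 3.3**: *If $\rho\le1/20$, then with probability at least $1-\delta/4$,*

$$\|G-I\|\le\tfrac12,\qquad|A_T^*a_j|\le C\big(\min(\sigma,\kappa_j\sqrt S)+\kappa_j\sqrt p\big)\quad\text{for all }j\notin T. \tag{3.8}$$

**Proof**

Applying (3.5) $p$ times gives

$$\mathbb E\|G-I\|^{2p}\le\sum_{i\in T}\|(G-I)^pe_i\|_2^2\le S(3\rho)^{2p}.$$

Hence $\Pr(\|G-I\|>1/2)\le S(6\rho)^{2p}\le Se^{-2p}$. Since $S\le e^p$, we also get $\mathbb E\|G-I\|^{2p}\le1$, and therefore $(\mathbb E\|A_T\|^{2p})^{1/2p}\le\sqrt2$.

For $j\notin T$, we have $A_T^*a_j=\sum_{s,t}h_sh_tx_{st}$ with $x_{st}=B_s^*M_je_t$. The diagonal terms sum to zero by (1.4). The decoupling inequality [18, Theorem 8.11] states that, for a convex function $\chi$ and an independent copy $h'$ of $h$,

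$$\mathbb E\chi\Big(\sum_{s\ne t}h_sh_tx_{st}\Big)\le\mathbb E\chi\Big(4\sum_{s,t}h_s'h_tx_{st}\Big).$$

The sum on the right is $Yh$ with $Y=A_T(h')^*M_j$. Here $|Y|=|Z_jh'|$ and $\|Y\|\le\kappa_j\|A_T(h')\|$. Using (3.6) first in $h$ and then in $h'$, we obtain

$$(\mathbb E|A_T^*a_j|^{2p})^{1/2p}\le4\big(|Z_j|+3\sqrt D\|Z_j\|+3\sqrt{2D}\,\kappa_j\big).$$

By (3.7) and $\sigma\le1$, the bound on $|A_T^*a_j|$ in (3.8) fails with probability at most $e^{-2p}$. The total failure probability is at most $ne^{-2p}\le\delta/4$. ∎

### 3.2 Proof of the main theorems for Bernoulli ensembles

The customary dual vector is $A_TG^{-1}z$. Its correlation with a column outside $T$ need not be centered. Already for the term $a_j^*A_T(I-G)z$ of its Neumann series, the direct bound on the mean is of order $\sigma^2\sqrt S$, which is too large. Replacing $A_T$ by $A^\uparrow$ avoids the difficulty, because every such correlation becomes a divergence.

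**Lemma 3.4**: *Let $w$ be any $\mathbb C^T$-valued polynomial, let $u=A^\uparrow w$, and let $j\notin T$. Then $a_j^*u=\operatorname{div}f$, where $\deg f\le\deg w+1$ and pointwise*

$$|f|\le\kappa_j\big(|u|+3\sigma|\nabla w|\big).$$

**Proof**

Put $b_s=M_je_s$. Since $h_s=\partial_s^*+\partial_s$,

$$a_j^*u=\operatorname{div}(M_j^*u)+\sum_{s,t}\langle b_s,B_t\partial_s\partial_t^*w\rangle .$$

Insert (3.1). The only term that is not a divergence is

$$\sum_t\langle b_t,B_tw\rangle=\sum_{i\in T}w_i\operatorname{tr}(M_j^*M_i)=0 .$$

So $a_j^*u=\operatorname{div}f$ with

$$f_t=(M_j^*u)_t+\sum_s\langle b_s,B_t\partial_sw\rangle-2\langle b_t,B_t\partial_tw\rangle .$$

As a vector indexed by $t$, the middle term is $\sum_{i\in T}(M_j^*M_i)^{\mathsf T}\nabla w_i=Z_j^{\mathsf T}\nabla w$. Its length is at most $\kappa_j\sigma|\nabla w|$ by (3.7). The other two terms have lengths at most $\kappa_j|u|$ and $2\kappa_j\sigma|\nabla w|$. ∎

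**Theorem 3.5**: *Assume (1.8). Put $\zeta=(\kappa_iz_i)_{i\in T}$ and $W=|\zeta|$. With probability at least $1-\delta$, (3.8) holds and there is $u\in\mathbb C^m$ with*

$$A_T^*u=\zeta,\qquad|a_j^*u|\le\kappa_j/2\quad(j\notin T),\qquad|u|\le CW. \tag{3.9}$$

**Proof**

We have $\sigma\le W$, so $\rho\le W\sqrt D\le\sqrt{15c}$. Choose $c$ so that $6\rho\le e^{-3}$. Define

$$w_0=\zeta,\qquad u_r=A^\uparrow w_r,\qquad w_{r+1}=w_r-A_T^*u_r\qquad(0\le r<p).$$

Then $\deg w_r\le2r$, $\deg u_r\le2r+1$, and

$$u_r=A_Tw_r-A^\downarrow w_r,\qquad w_{r+1}=(I-G)w_r+A_T^*A^\downarrow w_r .$$

By (3.3) and Lemma 3.1(a), $\|A^\downarrow w_r\|_*\le2\rho\|w_r\|_*$.

Multiply the last two identities by a scalar $\varphi$ of degree at most $p$. The polynomials $\varphi w_r$ and $\varphi A^\downarrow w_r$ have degree at most $D-2$, so Lemma 3.2 applies to them. It yields

$$\|u_r\|_*\le(1+5\rho)\|w_r\|_*,\qquad\|w_{r+1}\|_*\le\big(3\rho+2\rho(1+3\rho)\big)\|w_r\|_*\le e^{-3}\|w_r\|_* .$$

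Hence $\|w_r\|_*\le e^{-3r}W$ and $\|u_r\|_*\le2e^{-3r}W$.

For $j\notin T$, Lemma 3.4 gives $a_j^*u_r=\operatorname{div}f$ with $\deg f\le2r+1$. By Lemma 3.1(a),

$$\|f\|_*\le\kappa_j(1+5\rho+6\rho)\|w_r\|_*\le2\kappa_je^{-3r}W .$$

Lemma 3.1(b) then gives $\|a_j^*u_r\|_*\le12(2r+1)e^{-3r}\sqrt D\,W\kappa_j$.

Now apply Lemma 3.1(c) to $w_p$, $u_r$ and $a_j^*u_r$, with degrees $2p$, $2r+1$ and $2r+2$. Outside an event of probability at most $(np+1)e^{-2p}\le ne^{-p}\le\delta/4$, we have for all $r<p$ and $j\notin T$

$$|w_p|\le e^{-p}W,\qquad|u_r|\le2e^{1-r}W,\qquad|a_j^*u_r|\le12(2r+1)e^{2-r}\sqrt D\,W\kappa_j .$$

Intersect with the event of Lemma 3.3, and set

$$u=\sum_{r<p}u_r+A_TG^{-1}w_p .$$

Telescoping gives $A_T^*u=\zeta$, and summing the bounds gives $|u|\le CW$. For $j\notin T$, since $S\le e^p$,

$$|a_j^*u|\le C\sqrt D\,W\kappa_j+C\kappa_j(\sqrt S+\sqrt p)e^{-p}W\le C'\sqrt D\,W\kappa_j .$$

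This is at most $\kappa_j/2$ when $c$ is small enough. ∎

**Proof of Theorems 1.4 and 1.1**

We use the standard duality argument on the event of Theorem 3.5. Put $\mathcal N(v)=\sum_{j\notin T}\kappa_j|v_j|$. Let $\alpha$ have signs $z$ and obey (1.1). Let $\alpha+v$ minimize $\sum_j\kappa_j|\beta_j|$ subject to $|y-A\beta|\le\eta$. Then $|Av|\le2\eta$.

On $T$ we have $|\alpha_i+v_i|\ge|\alpha_i|+\operatorname{Re}\bar z_iv_i$, so minimality gives

$$\mathcal N(v)\le2\mathcal N(\alpha)+|\langle\zeta,v_T\rangle| .$$

By (3.9),

$$|\langle\zeta,v_T\rangle|=\Big|\langle u,Av\rangle-\sum_{j\notin T}\langle u,a_j\rangle v_j\Big|\le CW\eta+\tfrac12\mathcal N(v).$$

Hence $\mathcal N(v)\le4\mathcal N(\alpha)+CW\eta$. If $\eta=0$ and $\alpha$ is supported on $T$, then $v_{T^c}=0$ and $A_Tv_T=0$. As $G$ is invertible, $v=0$.

If all $\kappa_j$ are equal, the same inequality reads $\|v_{T^c}\|_{\ell_1}\le4\|\alpha_{T^c}\|_{\ell_1}+C\sqrt S\eta$. In this case (3.8) and (1.8) give $|A_T^*a_j|\le1$ for $j\notin T$. From

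$$Gv_T=A_T^*Av-\sum_{j\notin T}v_jA_T^*a_j$$

we get $|v_T|\le C\eta+2\|v_{T^c}\|_{\ell_1}$, and (1.7) follows. By (1.6), Theorem 1.1 is the case $\kappa_j=\mu/\sqrt m$. ∎

**Proof of Theorem 1.2**

Take $\kappa_j=\mu/\sqrt m$. By (1.6), the hypothesis gives $\rho\le1/20$. On the event (3.8), the vectors $x_j=G^{-1}A_T^*a_j$, $j\notin T$, satisfy

$$|x_j|^2\le C\,\frac{\nu(T)+\mu^2p}{m}\le\frac1{32p},$$

provided that the constant in the hypothesis is large enough.

Condition on $h$. Hoeffding's inequality [19], applied to real and imaginary parts, gives

$$\Pr\big(|\langle x_j,z\rangle|>1/2\big)\le4\exp\big(-1/(16|x_j|^2)\big)\le4e^{-2p}.$$

Since $4ne^{-2p}\le\delta/4$, with overall probability at least $1-\delta/2$ the vector $u=A_TG^{-1}z$ satisfies $A_T^*u=z$ and $|a_j^*u|\le1/2$ for all $j\notin T$. The duality argument above gives exact recovery.

Now let $T$ be uniformly random. For each $k$, the numbers $X_j=|(F\psi_j)_k|^2/\mu^2$ lie in $[0,1]$ and have average $\mu^{-2}$ over $j$. The exponential moment of a sum sampled without replacement is at most that of the sum sampled with replacement [19, Theorem 4]. Thus

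$$\mathbb E\exp\Big(\sum_{i\in T}X_i\Big)\le\exp\big((e-1)S/\mu^2\big).$$

A union bound over $k$ gives $\nu(T)\le2S+\mu^2\log(2n/\delta)$ with probability at least $1-\delta/2$. Apply the first part conditionally on $T$. ∎

### 3.3 Gaussian ensemble

It suffices to transfer Lemma 3.3 and Theorem 3.5, since the two preceding proofs use no other property of $h$. For an integer $K$, put

$$M_j^{(K)}=K^{-1/2}[M_j,\dots,M_j]\in\mathbb C^{m\times KN}.$$

These matrices define a Bernoulli linear ensemble $A^{(K)}$ with the same norms $\|M_j\|$ and the same $\sigma$. By the central limit theorem, $A^{(K)}$ converges in distribution to the Gaussian ensemble $A$.

The set of matrices satisfying (3.8) is closed. So is the subset for which a vector $u$ as in (3.9) exists, because $u$ ranges over a compact ball. For a closed set $\mathcal E$, the portmanteau theorem gives

$$\Pr(A\in\mathcal E)\ge\limsup_K\Pr(A^{(K)}\in\mathcal E).$$

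None of our bounds depends on $N$, so both statements hold for Gaussian $h$. This completes the proofs of Theorems 1.1, 1.2 and 1.4. ∎

### 3.4 The lower bound

**Proof of Theorem 1.3**

*The basis.* Put $d=m/q$ and $L=n/m$. The residue classes modulo $dL$ divide $\mathbb Z_n$ into $dL$ sets of size $q$. On the class of $r$, choose a real orthonormal basis that contains the normalized indicator $\chi_r$. Let $\Psi$ be the union of these bases. Every basis vector has $\ell_1$ norm at most $\sqrt q$, and $(F\chi_r)_0=\sqrt q$. Hence $\mu^2=q$.

For $t\in\mathbb Z_{dL}$, set $g(t)=q^{-1/2}\sum_{s\equiv t}h_s$. These variables are independent standard Gaussians. For $i\in\mathbb Z_d$ and $0\le l<L$,

$$(h*\chi_{Li-l})(La)=g\big(L(a-i)+l\big).$$

So, apart from a scalar factor and repeated rows, the columns of $A$ belonging to the $\chi_r$ form a matrix $[H_0,\dots,H_{L-1}]$ of independent $d\times d$ Gaussian circulants. Let $\Gamma$ index the columns of $H_0$.

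Let $z\in\{-1,0,1\}^d$ be the sign vector of $\alpha$ on $\Gamma$, and put $b=H_0z$. Suppose that

$$b=\sum_{l\ge1}H_l\beta_l\qquad\text{with}\qquad\sum_{l\ge1}\|\beta_l\|_{\ell_1}<S. \tag{3.10}$$

Then $(-z,\beta_1,\dots,\beta_{L-1})$, extended by zero, lies in the kernel of $A$. Adding a small positive multiple of it to $\alpha$ strictly lowers the $\ell_1$ norm, so $\alpha$ is not a minimizer. We construct a representation of $b$ with small expected $\ell_1$ norm.

*An approximate representation.* Condition on $H_0$ and put $\theta=b/|b|$; almost surely $b\ne0$. Let $J=L-4$ and $\lambda=\sqrt{(\log J)/2}$. For $1\le l\le J$, define

$$x_l(i)=\exp\big(\lambda(H_l^{\mathsf T}\theta)_i-\lambda^2/2\big),\qquad X=\frac1{Jd}\sum_{l=1}^JH_lx_l .$$

Each column of $H_l$ is a standard Gaussian vector. Therefore $\mathbb Ex_l(i)=1$, $\mathbb Ex_l(i)^2=e^{\lambda^2}$ and $\mathbb EX=\lambda\theta$.

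Let $\gamma$ be the generating vector of $H_1$, and let $\nabla$ now denote the ordinary gradient in $\gamma$. For a real unit vector $a$ and a linear combination $f$ of the $x_1(i)$, Gaussian integration by parts gives

$$\mathbb E\langle a,\gamma\rangle^2|f|^2=\mathbb E|f|^2+2\,\mathbb E\langle a,\gamma\rangle\operatorname{Re}\big(\bar f\langle a,\nabla f\rangle\big).$$

The last term is at most $\frac12\mathbb E\langle a,\gamma\rangle^2|f|^2+2\,\mathbb E|\nabla f|^2$. Hence

$$\mathbb E\langle a,\gamma\rangle^2|f|^2\le2\,\mathbb E|f|^2+4\,\mathbb E|\nabla f|^2. \tag{3.11}$$

Denote the unitary Fourier transform on $\mathbb Z_d$ by a tilde. Then $|H_1x_1|^2=d\sum_k|\tilde\gamma(k)|^2|\tilde x_1(k)|^2$, and each $|\tilde\gamma(k)|^2$ is a convex combination of squares $\langle a,\gamma\rangle^2$. By (3.11) and Parseval's identity,

$$\mathbb E|H_1x_1|^2\le d\big(2\,\mathbb E|x_1|^2+4\,\mathbb E|\nabla x_1|^2\big)=d^2(2+4\lambda^2)e^{\lambda^2}.$$

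Since the blocks are independent, the residual $R=\lambda\theta-X$ satisfies

$$\mathbb E|R|^2\le\frac{2+2\log J}{\sqrt J}\le3 .$$

*Removing the residual.* The three unused blocks form $Q=[H_{J+1},H_{J+2},H_{J+3}]$, which is independent of $R$. Put $\xi=Q^{\mathsf T}(QQ^{\mathsf T})^{-1}R$, so that $Q\xi=R$.

The Fourier basis diagonalizes $QQ^{\mathsf T}$. Each eigenvalue is distributed as $d\chi_3^2$ or $d\chi_6^2/2$, where $\chi_k^2$ here denotes a chi-square variable. The reciprocals have means $1/d$ and $1/(2d)$. Thus $\mathbb E|\xi|^2\le3/d$, and $\mathbb E\|\xi\|_{\ell_1}\le\sqrt{3d}\,\sqrt{3/d}=3$.

We now have the exact representation $b=(|b|/\lambda)(X+Q\xi)$. Given $H_0$, its coefficients have expected $\ell_1$ norm at most $4|b|/\lambda$. Since $\mathbb E|b|\le\sqrt{Sd}$, the probability that (3.10) fails for this representation is at most

$$\frac{4\sqrt{Sd}}{\lambda S}=\sqrt{\frac{32\,d}{S\log J}}\le6\sqrt{\frac m{\mu^2S\log(n/m-4)}} .\qquad∎$$

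## IV. CONCLUSION

White random convolution with any fixed sampling set recovers a prescribed sparse signal in any orthobasis from $O(\mu^2S\log(n/\delta))$ samples, for Gaussian and Bernoulli waveforms alike. The product $\mu^2S$ is needed for the worst supports, whereas for typical signals coherence and sparsity contribute additively. The upper bounds use only the linear dependence of the matrix on the noise, so they extend to other structured systems.

The guarantees are nonuniform, in that the support and signs are chosen independently of the waveform. The lower bound is proved for Gaussian waveforms only. When $m=n^{1-o(1)}$, a gap remains between the factor $\log n$ in Theorem 1.1 and the factor $\log(n/m)$ in Theorem 1.3.
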